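# Average Linkage in General Metric Spaces using Random Representatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Average linkage is a standard way to build a hierarchical clustering, but running it exactly takes quadratic time. Moseley, Vassilvitskii and Wang showed that, in any metric with $\gamma$-approximate locality sensitive hashing, it can be approximated within a factor $(5\gamma+4)(1+O(\epsilon))$ in subquadratic time.

We give a short, self-contained proof of this result through a simpler algorithm. Each cluster is represented by a uniformly random member, and smaller clusters join larger ones. The running time bound is unchanged, and the ratio improves to $(3\gamma+6)(1+\epsilon)$.

## 1 Introduction

Hierarchical clustering describes a data set at all levels of granularity at once. The *average-linkage* method builds such a hierarchy from the bottom up, always joining the two clusters whose points are closest on average. An $\alpha$-approximate version may join any pair whose average distance is within a factor $\alpha$ of the current minimum. This freedom makes it possible to find merges with approximate nearest neighbor (ANN) queries.

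Moseley, Vassilvitskii and Wang [8, Theorem 8] carried this out for every metric that admits locality sensitive hashing (LSH). In the notation of Section 2, they obtain, with high probability, the ratio $(5\gamma+4)(1+O(\epsilon))$ in time
$$O\big(\tfrac1\epsilon\, n^\rho\log^2 n\,\log\Delta\; H(n)\big).$$
Their algorithm summarizes a cluster by an approximate median and the average distance to it. Recomputing this summary after every merge would be too slow, so it is refreshed only when the cluster has grown by a factor $1+\Theta(\epsilon^2/\gamma)$. An analysis of this algorithm must bound the quality of the medians, control the error in outdated summaries, and amortize the cost of refreshing them.

This paper reaches the same guarantee without any of these three steps. We work in *sweeps*, each of which draws one fresh random point per cluster and merges greedily, largest cluster first. If two clusters are close, then with constant probability a sweep doubles the size of one of them. Sizes are at most $n$, so $O(\log n)$ sweeps eliminate all close pairs.

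**Related Work** Abboud *et al.* [1] used ANN queries to approximate average linkage in $\ell_1$, and Lavastida *et al.* [7] gave a subquadratic algorithm based on embedding clusters as points. The closest work is [8], which contains the only earlier proof we know of for general metrics with LSH. From it we keep the geometric sequence of thresholds, the use of a member of each cluster as its query point, and the filter on the deviation from that point.

Our other ingredients also have precedents. Cochez and Mou [3] combined LSH with randomly chosen cluster members in a heuristic for average linkage. A sweep is a form of the leader algorithm described by Hartigan [5]. In their parallel algorithm for explicit similarity graphs, Dhulipala *et al.* [4] handle each threshold in logarithmically many rounds, merge smaller clusters into larger ones, and count growth in size as progress. We apply that principle when the close pairs are not known to the algorithm.

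Bateni *et al.* [2] pointed out that agglomerative algorithms make adaptive ANN queries, which the usual guarantees for a fixed query do not cover. We therefore state the LSH guarantee of Indyk and Motwani [6] in a form that holds for all subsets of the input simultaneously.

**Our Contributions**

- We prove the guarantees of [8, Theorem 8] under the same assumptions. Beyond standard LSH, the proof uses only the triangle inequality, averaging and Markov's inequality. That theorem is phrased for a particular procedure. We obtain its guarantees by replacing the procedure, and do not reanalyze the original.
- We obtain the ratio $(3\gamma+6)(1+\epsilon)$. Note that $3\gamma+6<5\gamma+4$ for every $\gamma>1$.

## 2 Preliminaries

**Agglomerative hierarchical clustering.** Let $(S,d)$ be a metric space with $n\ge2$ points, scaled so that distances between distinct points lie in $[1,\Delta]$, where $\Delta\ge 2$. For nonempty $A,B\subseteq S$, not necessarily disjoint, put
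$$\operatorname{avg}(A,B)=\frac1{|A||B|}\sum_{a\in A,\,b\in B}d(a,b).$$
We identify a point with its singleton. An algorithm is an **$\alpha$-approximation for average linkage** if it starts from singletons, merges two clusters at a time until one remains, and at each step merges a pair whose average distance is at most $\alpha$ times the minimum over all pairs of distinct current clusters.

We use two properties of $\operatorname{avg}$.

- **(T)** $\operatorname{avg}(A,B)\le \operatorname{avg}(A,C)+\operatorname{avg}(C,B)$. This is the triangle inequality averaged over $A\times B\times C$.
- **(M)** If $A$ is partitioned into sets $A_i$ and $B$ into sets $B_j$, then $\operatorname{avg}(A,B)$ is a weighted mean of the numbers $\operatorname{avg}(A_i,B_j)$. In particular, it lies between their minimum and maximum.

**Approximate Nearest Neighbors.** Fix $\gamma>1$ and constants $0<p_2<p_1<1$, and let $\rho=\ln(1/p_1)/\ln(1/p_2)$.

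**Definition 1.** *A random function $h$ on $S$ is $(r,\gamma r,p_1,p_2)$-sensitive if $\Pr[h(x)=h(y)]$ is at least $p_1$ whenever $d(x,y)\le r$, and at most $p_2$ whenever $d(x,y)>\gamma r$.*

As in [8], we assume that such functions are available for every $r$, possibly through a proxy metric. Let $H(n)\ge n$ be the time to draw one and evaluate it on $S$. Computing a distance, sampling a point and accessing a hash bucket take constant time.

**Definition 2.** *An $(r,\gamma)$-NN structure maintains a set $P\subseteq S$, initially empty, under insertions and deletions. A query at $x\in S$ returns either nothing or a point of $P$ within distance $\gamma r$ of $x$. The structure is **valid** if, for all $P$ and $x$, the query returns a point whenever $P$ contains a point within distance $r$ of $x$.*

**Lemma 3** (standard LSH, after [6]). *For any constant $c>0$, one can build in time $O(n^\rho\log^2 n\,H(n))$ an $(r,\gamma)$-NN structure that is valid with probability at least $1-n^{-c}$. Each subsequent operation is deterministic and takes time $O(n^\rho\log n)$.*

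This lemma has nothing to do with clustering. For completeness, its proof is in Section A of the Supplementary Material.

## 3 Warm-up: Using ANNs to Merge by Size

We begin with the deterministic part of the argument. Suppose that each current cluster $C$ is given an arbitrary representative $\phi(C)\in C$. Its *deviation* is $\sigma(C)=\operatorname{avg}(\phi(C),C)$. A sweep uses an $(r,\gamma)$-NN structure $\mathcal D$, initially empty, as follows.

> **Algorithm 1** Sweep$(\phi,r,\mathcal D)$
>
> 1. List the current clusters $C$ with $\sigma(C)\le 2r$, from largest to smallest.
> 2. For each $C$ on this list, query $\mathcal D$ at $\phi(C)$.
>    - If nothing is returned, insert $\phi(C)$ into $\mathcal D$ and call $C$ a *leader*.
>    - If $\phi(L)$ is returned, merge $C$ with the cluster that now contains $L$. We say that $C$ *joins* $L$.
> 3. Delete all points from $\mathcal D$.

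The list and the representatives stay fixed throughout the sweep. For a cluster $C$ present at its start, let $C'$ denote the cluster containing $C$ at its end.

**Lemma 4.**

*(a) Every merge in a sweep is between clusters at average distance at most $(2\gamma+4)r$.*

*(b) Suppose that $\mathcal D$ is valid, and that distinct clusters $A,B$ satisfy*
$$d(\phi(A),\phi(B))\le r,\qquad \sigma(A)\le 2r,\qquad \sigma(B)\le 2r. \tag{$*$}$$
*Then $|A'||B'|\ge 2|A||B|$.*

*Proof.* (a) Let $L$ be a leader. If $C$ is $L$ or joins $L$, then (T) gives
$$\operatorname{avg}(\phi(L),C)\le d(\phi(L),\phi(C))+\sigma(C)\le(\gamma+2)r.$$
By (M), the same bound holds for any union of such clusters. Both sides of a merge are such unions for the same $L$, so the claim follows by applying (T) through $\phi(L)$.

(b) Both $A$ and $B$ are on the list. They cannot both be leaders, since then the later of the two queries would have returned a point. So one of them joins a leader, which came earlier on the list and is therefore at least as large. □

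## 4 Average Linkage

We now choose the representatives at random and repeat the sweep.

**Algorithmic Structure** The algorithm runs in phases, one for each threshold $\delta=(1+\epsilon)^k$. Within a phase, call two distinct clusters *close* if their average distance is at most $\delta$, and set $r=\frac32\delta$. The aim of the phase is to leave no close pair. By Lemma 4(a), sweeps only make merges at average distance at most $(3\gamma+6)\delta$, so it remains to bound the number of sweeps needed.

**Choice of Representatives** In a *random sweep*, every $\phi(C)$ is drawn uniformly from $C$, independently of all other random choices.

**Lemma 5.** *In a random sweep, any given close pair $A,B$ satisfies $(*)$ with probability at least $1/30$.*

*Proof.* Write $a=\phi(A)$ and $b=\phi(B)$. The mean of $\operatorname{avg}(b,A)$ is $\operatorname{avg}(A,B)\le\delta$. By Markov's inequality, $\operatorname{avg}(b,A)\le\frac54\delta$ with probability at least $\frac15$. Given such a $b$, the mean of $d(a,b)$ is at most $\frac54\delta$, so $d(a,b)\le\frac32\delta=r$ with probability at least $\frac16$. When both events occur, (T) gives
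$$\sigma(A)\le d(a,b)+\operatorname{avg}(b,A)\le 2r,\qquad \sigma(B)\le \operatorname{avg}(b,A)+\operatorname{avg}(A,B)\le 2r. \qquad\square$$

The next lemma turns this chance of doubling into a bound on the number of sweeps.

**Lemma 6.** *Fix a valid structure $\mathcal D$ and any partition of $S$ into clusters. After $T$ random sweeps, a close pair remains with probability at most $n^4e^{-T/60}$.*

*Proof.* Consider the potential
$$\Phi=\sum_{\{A,B\}\text{ close}}\frac1{|A||B|}.$$
By (M), every close pair at the end of a sweep equals $\{A',B'\}$ for some close pair $\{A,B\}$ at its start. Hence, conditioned on the state at the start, the new potential $\Phi'$ satisfies
$$\mathbb E[\Phi']\le\sum_{\{A,B\}\text{ close}}\mathbb E\left[\frac1{|A'||B'|}\right]\le\Big(1-\frac1{60}\Big)\Phi .$$
The second inequality holds because $1/(|A'||B'|)$ never exceeds $1/(|A||B|)$, and by Lemmas 4(b) and 5 it is at most half as large with probability at least $1/30$.

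Initially $\Phi\le n^2$, so after $T$ sweeps its expectation is at most $n^2e^{-T/60}$. If a close pair remains, then $\Phi\ge n^{-2}$. Markov's inequality finishes the proof. □

**Formal Algorithm** Fix $0<\epsilon\le1$ and a constant $c>0$.

> **Algorithm 2** Main Algorithm
>
> Start with singleton clusters. For $k=0,1,\dots,\lceil\log_{1+\epsilon}\Delta\rceil$:
>
> 1. Set $\delta=(1+\epsilon)^k$ and $r=\frac32\delta$.
> 2. Build a fresh $(r,\gamma)$-NN structure $\mathcal D$ that is valid with probability at least $1-n^{-c-2}$.
> 3. Perform $T=\lceil 60(c+6)\ln n\rceil$ random sweeps.
>
> Return the tree of merges.

**Theorem 7.** *Algorithm 2 satisfies the following.*

- *It always runs in time $O\big(\frac1\epsilon\, n^\rho\log^2n\,\log\Delta\;H(n)\big)$.*
- *With probability at least $1-n^{-c}$, it returns a complete hierarchy and is a $(3\gamma+6)(1+\epsilon)$-approximation for average linkage.*

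*Proof.* *Running time.* A sweep computes all deviations with $\sum_C|C|=n$ distance evaluations, sorts the clusters, and performs at most $n$ merges and $3n$ operations on $\mathcal D$. This takes time $O(n^{1+\rho}\log n)$. Since $T=O(\log n)$ and $H(n)\ge n$, a phase takes time $O(n^\rho\log^2n\,H(n))$, including the construction of $\mathcal D$. There are $O(\frac1\epsilon\log\Delta)$ phases.

*Failure probability.* Call a phase *busy* if it starts with a close pair, and say that it *fails* if it ends with one. By (M), only busy phases can fail. By Lemmas 3 and 6, a busy phase fails with probability at most $2n^{-c-2}$, whatever happened before it. A busy phase that does not fail makes a merge, so the first failure, if there is one, is among the first $n$ busy phases. Thus some phase fails with probability at most $2n^{-c-1}\le n^{-c}$.

*Approximation.* Suppose that no phase fails. Throughout the phase with threshold $\delta$, any two distinct clusters are at average distance at least $\delta/(1+\epsilon)$. For $k=0$ this holds because distances are at least $1$. For $k\ge1$ it holds at the end of the previous phase, and merges preserve it by (M). By Lemma 4(a), every merge in the phase is at average distance at most $(2\gamma+4)r=(3\gamma+6)\delta$, which gives the ratio.

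Finally, the last phase has $\delta\ge\Delta$, so any two distinct clusters would be close. Since this phase does not fail, a single cluster remains. □

## 5 Conclusion

Subquadratic approximate average linkage does not require maintaining cluster centers. Fresh random representatives suffice, provided that larger clusters go first. The method makes $O(n\log n)$ ANN operations per threshold, a logarithmic factor more than [8]. With LSH this leaves the running time bound unchanged, because the points are hashed only once per threshold. It would be interesting to know whether an equally short argument gives a ratio close to $\gamma$.

## Supplementary Material

### A Proof of Lemma 3

We use the construction of [6]. Let $t=\lceil\ln n/\ln(1/p_2)\rceil$ and $\ell=\lceil p_1^{-t}\rceil$, so that $p_2^t\le1/n$ and $\ell=O(n^\rho)$. A *table* partitions $S$ into buckets according to the values of $t$ independent sensitive functions. A *block* consists of $\ell$ independent tables.

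Build $m=\lceil(c+2)\log_{3/2}n\rceil$ independent blocks, and store for each point a pointer to its bucket in every table. This takes time $O(t\ell m\,H(n))=O(n^\rho\log^2n\,H(n))$.

Each bucket keeps a doubly linked list of its members that are currently in $P$. A query at $x$ reads, in each block, up to $4\ell$ entries in total from the lists of the buckets of $x$. It returns the first point read that is within distance $\gamma r$ of $x$, if there is one. Queries, insertions and deletions thus take time $O(\ell m)=O(n^\rho\log n)$.

Fix $x,y\in S$ with $d(x,y)\le r$. Call a block *good* for $(x,y)$ if both of the following hold.

1. The points $x$ and $y$ share a bucket in one of its tables.
2. The $\ell$ buckets of $x$ contain, with multiplicity, fewer than $4\ell$ points of $S$ farther than $\gamma r$ from $x$.

Neither condition depends on $P$. If some block is good and $y\in P$, then the scan of that block either reaches $y$ or reads $4\ell$ entries, not all of which can be farther than $\gamma r$. In both cases the query returns a point.

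The first condition fails with probability at most $(1-p_1^t)^\ell\le1/e$. The count in the second has mean at most $\ell np_2^t\le\ell$, so that condition fails with probability at most $1/4$. As $1/e+1/4<2/3$, the probability that some such pair $(x,y)$ has no good block is at most $n^2(2/3)^m\le n^{-c}$. Outside this event the structure is valid. □
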